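# A reflection principle for the Kaczmarz-Tanabe method with arcsine backprojection, and one-sweep reconstruction from dense views

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Kaczmarz method for the X-ray transform on a ball in $\mathbb R^d$, with the views taken in acquisition order. Each residual is spread along its ray with the arcsine density, divided by the distance to the source in the case of divergent beams. For every $C^2$ scan with untruncated views and continuous detectors, we find the limit of the iterates as the view spacing $\delta$ tends to zero. The limiting error does not decay, but it is an odd function of the ray direction. Averaging the iterates of a single sweep therefore inverts the transform in the limit, without filtering or differentiating the data. This holds for all objects in a weighted $L^2$ space for parallel-beam half turns and planar fan-beam full turns. For cone beams it holds for smooth objects on the chords of the source path, if the number of views is $O(\delta^{-2})$. For planar parallel beams, the Kaczmarz-Tanabe method with relaxation parameter $1/2$ multiplies errors of degree $n$ by at most $2(n+1)\delta$, which is sharp up to a constant. It remains a strict contraction whenever $n\delta<\pi$. With $m$ equally spaced views, the unrelaxed and symmetric methods need at least of order $m$ sweeps.

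## 1. Introduction

Algebraic reconstruction in computerized tomography starts from a linear system $Ax=b$ whose rows $a_i^T$ represent integrals along rays. The Kaczmarz method [12], known in tomography as ART [7], projects onto the hyperplanes $a_i^Tx=b_i$ in turn. One pass through the equations is a *sweep*, and the iteration of sweeps is the Kaczmarz-Tanabe method [23]. A sweep multiplies the error by a product $Q$ of projections. Kang obtained the following standard form; see also Elfving and Nikazad [4].

**Theorem 1.1** ([13]). *Suppose that $A$ has no zero row, and let $M=\operatorname{diag}(\|a_i\|_2^{-2})$. There is a unit upper triangular matrix $C$ such that one sweep maps $y$ to $y+A^TC^TM(b-Ay)$.*

This has the shape of a simultaneous (SIRT) method, so it admits a relaxation parameter for the sweep as a whole:
$$y_{k+1}=y_k+\lambda A^TC^TM(b-Ay_k).\tag{1.1}$$
The error operator of (1.1) is $(1-\lambda)I+\lambda Q$. Kang takes $\lambda=1$ and compares the method with its symmetric and two-step versions and with SIRT.

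A scanner delivers its rays in groups, called *views*, and consecutive views are almost parallel. In this order ART is slow. The usual remedy is to reorder the views [9, 11, 17] or to randomize [22]. The parameter $\lambda$ can also be chosen by the line search of Gearhart and Koshy [5], but Rieger's tomographic tests of it [21] still shuffle the rows first. Oswald and Zhou [19] and Yu and Diakonikolas [25] bound the contraction of a sweep for general matrices. Hansen and Hochstenbach [10] explain fast initial convergence by eigenvalues of $Q$ near zero. These theories measure how much a sweep shrinks the error.

In acquisition order a sweep hardly shrinks the error, so we ask where it moves it. The question has an exact answer after one change: the residual of a ray is distributed with the arcsine profile (2.2) instead of uniformly. For parallel beams and planar fan beams, this is the ordinary Kaczmarz method in a weighted inner product. Our results concern objects in a ball and untruncated views.

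- **Reflection principle** (Theorem 2.5). In every dimension and for every $C^2$ parallel-beam or divergent-beam scan, the error at a point $x$ converges to $E(x,\omega)$ as the views become dense. Here $\omega$ is the direction of the current ray through $x$, the convergence is in a weighted $L^2$ norm, and $E(x,-\omega)=-E(x,\omega)$.
- **One-sweep inversion** (Theorem 2.8). Averaging over opposite ray directions cancels the error. This gives convergent reconstructions of all objects from parallel-beam half turns and planar fan-beam full turns. With $O(\delta^{-2})$ cone-beam views of spacing $\delta$, it reconstructs smooth objects on the chords of the source path.
- **Sharp rate** (Theorem 3.2). For planar parallel beams with largest angular gap $\delta$, the iteration (1.1) with $\lambda=1/2$ contracts errors of degree $n$ by the factor $2(n+1)\delta$. It also contracts uniformly whenever $n\delta\le(1-\varepsilon)\pi$.

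Thus adding views speeds up the half-relaxed method, while it slows down the plain, two-step and symmetric methods (Proposition 3.4).

Several ingredients are known. Identity (2.6) below is the differentiated backprojection formula of Gel'fand and Graev [6]. Together with the finite Hilbert transform [24], it underlies the exact algorithms of [18, 20, 26]. Those algorithms differentiate the data and then invert a Hilbert transform. What is new here, to our knowledge, is that the Kaczmarz iteration performs such an inversion by itself. The limit of many nearby projections is familiar from adiabatic and Zeno dynamics [14, 16]. Weighting the correction along a ray goes back to Andersen and Kak [1], who used a different window, and view-by-view updates with continuous detectors are treated in [15]. Section 3 uses the decomposition of [2, 9], and it applies Wirtinger's inequality as Gröchenig [8] did in irregular sampling.

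Section 2 proves the reflection principle and the inversion formulas. Section 3 gives the rates for planar parallel beams. Section 4 describes the algorithm and a fully discrete system, and Section 5 contains two examples in closed form.

## 2. The limit of the Kaczmarz-Tanabe sweep and one-sweep reconstruction

Let $B$ be the open unit ball of $\mathbb R^d$, $d\ge2$, and let $\rho(x)=1-|x|^2$. Functions on $B$ are extended by zero. Put
$$X=L^2(B,\rho^{1/2}dx),\qquad \mathcal S=\{\rho^{-1/2}p:\ p\in C^\infty(\overline B)\},$$
and let $\|\cdot\|$ be the norm of $X$. The space $X$ contains $L^2(B)$, and the two norms are equivalent on every smaller ball. The space $\mathcal S$ contains $C_c^\infty(B)$ and is dense in $X$. A subset of $\mathcal S$ is *bounded* if the functions $p$ are bounded in every $C^k(\overline B)$.

For a unit vector $\omega$ and $x\in B$, define
$$D_\omega f(x)=\int f(x+s\omega)\,ds,\qquad H_\omega f(x)=\frac1\pi\,\mathrm{p.v.}\!\int f(x+s\omega)\frac{ds}{s},\qquad K_\omega h=-\rho^{-1/2}H_\omega(\rho^{1/2}h).$$
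Substituting $s\to-s$ gives
$$K_{-\omega}=-K_\omega.\tag{2.1}$$

**Definition 2.1.** A *scan* is a family of views, indexed by $t\in[0,1]$, of one of the following kinds.

- *Parallel beams.* A $C^2$ curve $\omega_t$ of unit vectors is given. We set $\omega_t(x)=\omega_t$ and $r_t(x)=c_t=1$.
- *Divergent beams.* A $C^2$ source path $a(t)$ with $|a(t)|>1$ is given. We set $r_t(x)=|x-a(t)|$, $\omega_t(x)=(x-a(t))/r_t(x)$ and $c_t=(|a(t)|^2-1)^{1/2}$.

The *rays* of view $t$ are the chords of $B$ through the points $x$ in the directions $\omega_t(x)$. We write $D(t)f(x)=D_{\omega_t(x)}f(x)$, and define $H(t)$ and $K(t)$ in the same way.

These operators act separately on each ray. The data $D(t)f$ are constant along rays. Their *detector norm* is the $L^2$ norm over the rays, with respect to area for parallel beams and solid angle for divergent beams.

The backprojection profile is
$$\kappa_t(x)=\frac{c_t}{\pi\,r_t(x)\sqrt{\rho(x)}}.\tag{2.2}$$
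It satisfies $D(t)\kappa_t=1$. For parallel beams it is the arcsine density of each chord. On a divergent ray we have $\rho=(r-r_-)(r_+-r)$ with $r_-r_+=c_t^2$, and $\int_{r_-}^{r_+}dr/(r\sqrt\rho)=\pi/\sqrt{r_-r_+}$.

Choose $0=t_0<\dots<t_m=1$, and put $\Delta_j=t_j-t_{j-1}$ and $\delta=\max_j\Delta_j$. Given data $g_j$, the Kaczmarz iterates are
$$f_{-1}=0,\qquad f_j=f_{j-1}+\kappa_{t_j}\bigl(g_j-D(t_j)f_{j-1}\bigr),\qquad j=0,\dots,m.\tag{2.3}$$
Let
$$P(t)=I-\kappa_tD(t),\qquad P_j=P(t_j),\qquad Q=P_m\cdots P_1.$$
For exact data $g_j=D(t_j)f$, the errors are $e_j=f-f_j=P_j\cdots P_0f$. For noisy data $g_j=D(t_j)f+\eta_j$, let $\sigma^2$ be the sum of the squared detector norms of the $\eta_j$. From now on $C$ denotes a constant that never depends on the partition.

**Lemma 2.2.** *The products $P_j\cdots P_i$ are bounded on $X$, uniformly in the partition. Noise changes each $f_j$ by at most $C\sigma$. For parallel beams, and for $d=2$, $P(t)$ is the orthogonal projection of $X$ onto $\ker D(t)$.*

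*Proof.* Put $\|f\|_t^2=\int_B|f|^2\kappa_t^{-1}r_t^{1-d}\,dx$. This is the integral over the rays of $\int|f|^2\kappa_t^{-1}ds$. In the latter inner product, $\kappa_t$ is a unit vector and $\langle f,\kappa_t\rangle=D(t)f$. Hence $P(t)$ is an orthogonal projection for $\|\cdot\|_t$, and $\|\kappa_t\eta\|_t$ is the detector norm of $\eta$.

The weight of $\|\cdot\|_t$ is $\pi c_t^{-1}r_t^{2-d}\rho^{1/2}$. This proves the last assertion. It also shows that $\|\cdot\|_t$ is uniformly equivalent to $\|\cdot\|$, and that $\|f\|_t\le e^{C|t-t'|}\|f\|_{t'}$. The bound for the products follows.

The perturbation caused by noise obeys $\chi_j=P_j\chi_{j-1}+\kappa_{t_j}\eta_j$, and the two terms are orthogonal for $\|\cdot\|_{t_j}$. Therefore
$$\|\chi_j\|_{t_j}^2\le e^{2C\Delta_j}\|\chi_{j-1}\|_{t_{j-1}}^2+\|\kappa_{t_j}\eta_j\|_{t_j}^2,$$
and summation gives $\|\chi_j\|\le C\sigma$. ∎

**Lemma 2.3.** *(i) The operators $H(t)$ and $K(t)$ are uniformly bounded on $X$, and*
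$$D(t)K(t)=0,\qquad H(t)K(t)=I,\qquad K(t)H(t)=I\ \text{ on }\ker D(t).\tag{2.4}$$
*(ii) For $f\in\mathcal S$, the functions $D_\omega f(x)$ and $H_\omega f(x)$ belong to $C^\infty(\overline B\times S^{d-1})$. Their derivatives are bounded uniformly for $f$ in a bounded set.*

*Proof.* (i) Scale a chord to $[-1,1]$. The classical formulas for the Chebyshev polynomials [24], with $U_{-1}=0$, read
$$H\frac{T_k}{\sqrt{1-s^2}}=U_{k-1}\quad(k\ge0),\qquad KU_{k-1}=\frac{T_k}{\sqrt{1-s^2}}\quad(k\ge1).$$
Both families are orthogonal bases of $L^2(\sqrt{1-s^2}\,ds)$, and for $k\ge1$ their members have equal norms. The functions $T_k/\sqrt{1-s^2}$ with $k\ge1$ span the functions of integral zero. This proves (2.4) and shows that both operators have norm one on each chord. The volume factor $r_t^{d-1}$ lies between two positive constants, so (i) follows.

(ii) Write $f=\rho^{-1/2}p$, and extend $p$ smoothly to $\mathbb R^d$ by a continuous extension operator. Put $c=x\cdot\omega$ and $\ell^2=\rho(x)+c^2$. The chord consists of the points $x+(\ell\cos\varphi-c)\omega$ with $0\le\varphi\le\pi$. Since $H_\omega\rho^{-1/2}=0$, we get
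$$D_\omega f(x)=\int_0^\pi p\bigl(x+(\ell\cos\varphi-c)\omega\bigr)\,d\varphi,$$
$$H_\omega f(x)=\frac1\pi\int_0^\pi\!\!\int_0^1\omega\cdot\nabla p\bigl(x+s(\ell\cos\varphi-c)\omega\bigr)\,ds\,d\varphi.$$
Regard $\ell$ as an independent real variable. Both integrals are smooth in $(x,\omega,\ell)$ and even in $\ell$. If $\Phi(\ell)$ is smooth and even, then so is $\Phi'(\ell)/(2\ell)=\frac12\int_0^1\Phi''(s\ell)\,ds$. By induction, $\Phi$ is a smooth function of $\ell^2\ge0$, with the corresponding bounds. Finally, $\ell^2$ is a polynomial in $(x,\omega)$. ∎

It follows that the maps $P(t):\mathcal S\to\mathcal S$, $H(t):\mathcal S\to C^\infty(\overline B)$ and $K(t):C^\infty(\overline B)\to\mathcal S$ preserve bounded sets, uniformly in $t$. Moreover, if $h$ ranges over a bounded subset of $C^\infty(\overline B)$, the first two $t$-derivatives of $K(t)h$ are bounded in $\mathcal S$.

The next lemma explains the choice of the profile (2.2).

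**Lemma 2.4.** *Let $h\in C^\infty(\overline B)$ and $e(t)=K(t)h$. Then*
$$P(t)e(t)=e(t),\qquad P(t)\dot e(t)=0.\tag{2.5}$$

*Proof.* The first identity follows from (2.4). For the second, let $\psi=\rho^{1/2}h$ and $\xi\perp\omega$. We claim that
$$\xi\cdot\nabla_\omega H_\omega\psi(x)=\frac1\pi\,\xi\cdot\nabla_xD_\omega\psi(x),\qquad x\in B.\tag{2.6}$$
For a smooth compactly supported function, this follows by differentiating
$$H_\omega\psi(x)=\frac1{2\pi}\int\frac{\psi(x+s\omega)-\psi(x-s\omega)}{s}\,ds.$$
Both sides of (2.6) commute with convolution in $x$. By Lemma 2.3(ii), $H_\omega\psi$ and $D_\omega\psi$ are smooth on $B\times S^{d-1}$. Mollification therefore proves (2.6) for our $\psi$.

Now $\dot\omega_t(x)=\xi/r_t(x)$, where $\xi=\dot\omega_t$ for parallel beams and $\xi=-\dot a+(\dot a\cdot\omega_t)\omega_t$ for divergent beams. Hence
$$\dot e(t)(x)=-\frac{\kappa_t(x)}{c_t}\;\xi\cdot\nabla_xD_\omega\psi(x)\Big|_{\omega=\omega_t(x)}.$$
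Along a ray, $\omega_t$ and $\xi$ are constant. So is $\nabla_xD_\omega\psi$, which is invariant under translation in the direction $\omega$. Thus $\dot e(t)$ is a multiple of $\kappa_t$ on each ray, and $P(t)$ annihilates it. ∎

**Theorem 2.5 (reflection principle).** *Let a scan be given, let $f\in X$, and suppose that the data are exact. Put $h=H(0)P(0)f$.*

*(i) As $\delta\to0$, we have $\max_j\|e_j-K(t_j)h\|\to0$.*

*(ii) If $f\in\mathcal S$, then, with $C$ depending only on $f$ and the scan,*
$$\max_j\|e_j-K(t_j)h\|\le C\delta,\qquad \Bigl\|\max_j|e_j-K(t_j)h|\Bigr\|\le C\bigl(\delta+\sqrt m\,\delta^2\bigr).\tag{2.7}$$
*In this case the limiting error is $K(t)h(x)=E(x,\omega_t(x))$, where $E(x,\omega)=K_\omega h(x)$ is continuous and odd in $\omega$.*

*Proof.* Fix $i$, let $\phi\in\mathcal S\cap\ker D(t_i)$, and put $e(t)=K(t)H(t_i)\phi$. By (2.4), $e(t_i)=\phi$. Taylor's formula gives
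$$e(t_{l-1})=e(t_l)-\Delta_l\dot e(t_l)+\Delta_l^2R_l,$$
with the $R_l$ bounded in $\mathcal S$. By (2.5),
$$P_le(t_{l-1})=e(t_l)+\Delta_l^2\phi_l,\qquad\phi_l=P_lR_l\in\mathcal S\cap\ker D(t_l),$$
and the $\phi_l$ are again bounded in $\mathcal S$. Telescoping yields
$$P_j\cdots P_{i+1}\phi-K(t_j)H(t_i)\phi=\sum_{l=i+1}^j\Delta_l^2\,P_j\cdots P_{l+1}\phi_l.\tag{2.8}$$
Since $\sum_l\Delta_l^2\le\delta$, Lemma 2.2 gives
$$\|P_j\cdots P_{i+1}\phi-K(t_j)H(t_i)\phi\|\le C\delta,\tag{2.9}$$
uniformly in $i\le j$ and for $\phi$ in a bounded subset of $\mathcal S$. Taking $i=0$ and $\phi=P(0)f$ proves the first bound in (2.7).

Next, apply (2.9) to each $\phi_l$ on the right of (2.8). We obtain
$$e_j-K(t_j)h=\sum_{l=1}^j\Delta_l^2\,K(t_j)H(t_l)\phi_l+W_j,\qquad\|W_j\|\le C\delta^2.$$
The sum is bounded pointwise by $C\delta\rho^{-1/2}$, and $\rho^{-1/2}\in X$. Also $\|\max_j|W_j|\|^2\le\sum_j\|W_j\|^2$. This proves the second bound. The function $E$ is continuous in $\omega$ by Lemma 2.3(ii), and odd by (2.1).

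Finally, the maps $f\mapsto e_j-K(t_j)h$ are uniformly bounded on $X$ by Lemmas 2.2 and 2.3. Since $\mathcal S$ is dense, (i) follows. ∎

By (2.4), the Hilbert transform of the limiting error along the current ray equals $h$ at all times. The sweep conserves this quantity, so the error cannot decay unless $e_0=0$. The limit $K(1)H(0)$ of $Q$ on $\ker D(0)$ depends only on the first and last views, and not on the path between them.

**Corollary 2.6.** *Let $e\in\ker D(0)$ and $\delta\to0$.*

*(i) For parallel beams with $\omega_1=-\omega_0$, we have $Qe\to-e$.*

*(ii) If the last view equals the first, with the same orientation, then $Qe\to e$.*

*(iii) For every scan, the symmetric sweep satisfies $P_0P_1\cdots P_{m-1}Qe\to e$.*

*Proof.* In (i) and (ii) we have $K(1)=-K(0)$ and $K(1)=K(0)$, respectively. Apply Theorem 2.5 and (2.4). For (iii), apply the theorem and Lemma 2.2 also to the reversed scan. The limit is $K(0)H(1)K(1)H(0)e=e$. ∎

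We now use the change of sign to remove the error.

**Definition 2.7.** Let $\Omega\subset B$ be measurable. A *balanced weight* is a measurable family $(\mu_x)_{x\in\Omega}$ of signed measures on $[0,1]$, of uniformly bounded total variation, such that
$$\mu_x([0,1])=1,\qquad\int\varphi(\omega_t(x))\,d\mu_x(t)=0\quad\text{for every continuous odd }\varphi\text{ on }S^{d-1}.$$
It is *dominated* if $|\mu_x|\le\mu$ for a single finite measure $\mu$.

With $I_j=[t_j,t_{j+1})$ for $j<m$ and $I_m=\{1\}$, define
$$\hat f(x)=\sum_{j=0}^m\mu_x(I_j)\,f_j(x).\tag{2.10}$$
Write $\|\cdot\|_\Omega$ for the norm of $X$ restricted to $\Omega$.

**Theorem 2.8 (one-sweep inversion).** *Let $(\mu_x)$ be a balanced weight.*

*(i) Suppose that it is dominated. For every $f\in X$, we have $\|f-\hat f\|_\Omega\to0$ as $\delta\to0$ and $\sigma\to0$. For $f\in\mathcal S$, we have $\|f-\hat f\|_\Omega\le C(\delta+\sigma)$.*

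*(ii) Without domination, suppose that $f\in\mathcal S$, the data are exact, and $m=O(\delta^{-2})$. Then $\|f-\hat f\|_\Omega\le C\delta$.*

*Proof.* First let $f\in\mathcal S$ with exact data. We have
$$f(x)-\hat f(x)=\sum_j\mu_x(I_j)e_j(x),\qquad\int E(x,\omega_t(x))\,d\mu_x(t)=0.$$
On each $I_j$, the integrand varies by at most $C\delta\rho(x)^{-1/2}$. Subtraction gives
$$|f(x)-\hat f(x)|\le\sum_j|\mu_x|(I_j)\,|e_j(x)-K(t_j)h(x)|+C\delta\rho(x)^{-1/2}.$$
The second bound in (2.7) proves (ii). In the dominated case, replace $|\mu_x|$ by $\mu$ and use the first bound.

Domination and Lemma 2.2 also show that $f\mapsto f-\hat f$ is uniformly bounded on $X$, and that noise changes $\hat f$ by at most $C\sigma$. Density of $\mathcal S$ completes the proof. ∎

**Remark 2.9.** The three standard geometries have balanced weights.

1. *Parallel beams, $\omega_1=-\omega_0$.* Put mass $1/2$ at $t=0$ and at $t=1$. This weight is dominated on $B$, and
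$$\hat f=\tfrac12(f_0+f_m).$$
This is one step of (1.1) with $\lambda=1/2$, started at $f_0$.

2. *Fan beams, $d=2$.* Let the source path be closed and wind once counterclockwise around $B$. Let $\vartheta_t(x)$ be a continuous polar angle of $\omega_t(x)$. The weight $d\mu_x=\dot\vartheta_t(x)\,dt/2\pi$ is dominated on $B$. It is balanced because an odd function has mean zero on the circle. The formula is
$$\hat f(x)=\frac1{2\pi}\sum_{j<m}\bigl(\vartheta_{t_{j+1}}(x)-\vartheta_{t_j}(x)\bigr)f_j(x).$$

3. *Cone beams.* Suppose that each $x\in\Omega$ lies on the segment joining $a(t_-(x))$ and $a(t_+(x))$, with $t_\pm$ measurable. Put mass $1/2$ at each of these two times. Then Theorem 2.8(ii) applies, and $\hat f(x)$ is the mean of two iterates at $x$. For a sufficiently long helix around $B$, such segments cover the ball [3].

**Remark 2.10.** Relaxing the individual steps does not change the limit. For $j\ge1$, replace $P_j$ by $I-\gamma(I-P_j)$ with a fixed $\gamma\in(0,2)$. This is still a contraction for $\|\cdot\|_{t_j}$. For $f\in\mathcal S$, put
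$$e(t)=K(t)h,\qquad\tilde e_j=e(t_j)+s_j\dot e(t_j),\qquad s_0=0,\quad s_j=(1-\gamma)(s_{j-1}-\Delta_j).$$
Then $s_j=O(\delta)$, and by (2.5) the relaxed step maps $\tilde e_{j-1}$ to $\tilde e_j+O(\delta\Delta_j)$. Hence Theorem 2.5(i) and the first bound in (2.7) remain valid.

## 3. The convergence rate for planar parallel beams

Let $d=2$. We label a view by the angle $\theta$ of its normal $\mathbf n_\theta=(\cos\theta,\sin\theta)$. The angles
$$0=\theta_0<\theta_1<\dots<\theta_m=\pi$$
are arbitrary, and $\delta$ is the largest gap. The views $\theta_0$ and $\theta_m$ contain the same lines, so $P_0=P_m$. Start from $y_0=f_0$ and iterate (1.1) with $\lambda=1/2$; that is, average each $y_k$ with the result of a sweep from $y_k$. For exact data the errors stay in $\ker D(0)$ and are multiplied by
$$G=\tfrac12(I+Q).$$

Lift $\rho^{1/2}f$ to an even function on the unit sphere of $\mathbb R^3$. Then $\|f\|$ is its $L^2$ norm on a hemisphere, and spherical harmonics give an orthogonal decomposition $X=\bigoplus_nV_n$ with $\dim V_n=n+1$. The space $\Pi_n=V_0\oplus\dots\oplus V_n$ consists of $\rho^{-1/2}$ times the polynomials of degree at most $n$.

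Let $L_n$ be the Legendre polynomial, and let $v_\theta^{(n)}\in V_n$ be the normalized function $\rho^{-1/2}L_n(x\cdot\mathbf n_\theta)$. For fixed $\theta$, these functions form an orthonormal basis of the orthogonal complement of $\ker D(\theta)$. Hence every $P_j$ preserves $V_n$.

Fix $n\ge1$, put $N=n+1$, and drop the superscript. On $V_n$ we have $P_j=I-v_{\theta_j}v_{\theta_j}^*$. The addition theorem and the Fourier expansion of $L_n$ give
$$\langle v_\theta,v_{\theta'}\rangle=L_n(\cos(\theta-\theta'))=\sum_{k=0}^nw_ke^{il_k(\theta-\theta')},$$
where
$$l_k=n-2k,\qquad w_k=\alpha_k\alpha_{n-k},\qquad\alpha_k=4^{-k}\tbinom{2k}k.$$
Induction shows that $\alpha_k\ge(4k+1)^{-1/2}$, so $w_k\ge1/(2N)$. After complexification we may therefore identify $V_n$ with $\mathbb C^N$, in such a way that
$$v_\theta=e^{i\theta J}v,\qquad J=\operatorname{diag}(l_k),\qquad v=(\sqrt{w_k})_k.$$
Put $P=I-vv^*$ and $\beta=Jv$, and let $J_0$ be the restriction of $PJ$ to $v^\perp$. Since $w_k=w_{n-k}$, we have $\beta\in v^\perp$.

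For $e\in v^\perp=V_n\cap\ker D(0)$, let $e_0=e$, $e_j=P_je_{j-1}$ and $u_j=\langle e_{j-1},v_{\theta_j}\rangle$. Then
$$\|e\|^2-\|Qe\|^2=\sum_j|u_j|^2=:|u|^2.\tag{3.1}$$
Define the residual between consecutive views by
$$q(\theta)=\langle e_{j-1},v_\theta\rangle,\qquad\theta_{j-1}\le\theta<\theta_j.$$
On this interval, $q$ starts at $0$ and ends at $u_j$. Let $q'$ be its piecewise derivative, and let $\|\cdot\|_2$ be the norm of $L^2(0,\pi)$.

**Lemma 3.1.** *For $e\in v^\perp$,*
$$\|(I+Q)e\|\le\sqrt{\pi N}\,\|q\|_2,\qquad\|q'\|_2\le\tfrac12\sqrt{\pi N}\,\|(I-Q)e\|+n\|q\|_2.\tag{3.2}$$

*Proof.* Put $z(\theta)=Pe^{-i\theta J}e_{j-1}$ on $[\theta_{j-1},\theta_j]$. At $\theta_j$ the vector $e^{-i\theta J}e_{j-1}$ jumps by a multiple of $v$, so $z$ is continuous. We have $z(0)=e$ and $z(\pi)=(-1)^nQe$. Since $e^{-i\theta J}e_{j-1}=z+qv$, differentiation gives
$$z'=-iJ_0z-iq\beta,\qquad q'=-i\langle z,\beta\rangle.\tag{3.3}$$
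Consequently,
$$(-1)^nQe=e^{-i\pi J_0}e-i\int_0^\pi e^{-i(\pi-\theta)J_0}\beta\,q(\theta)\,d\theta.\tag{3.4}$$
Because $|q|\le n\delta\|e\|$, the integral tends to zero with $\delta$. Comparison with Corollary 2.6(i) shows that
$$e^{-i\pi J_0}=(-1)^{n+1}I.\tag{3.5}$$

The function $\sum_kw_k/(\tau-l_k)$ has one zero $\tau$ between any two consecutive $l_k$. For each of these $n$ zeros, the vector $\phi_\tau=(\tau-J)^{-1}v$ lies in $v^\perp$ and satisfies $J\phi_\tau=\tau\phi_\tau-v$. Thus the $\phi_\tau$ form an orthogonal eigenbasis of $J_0$, and $\langle\phi_\tau,\beta\rangle=-1$.

By (3.5), each $\tau$ lies in $n+1+2\mathbb Z$, so it is at distance $1$ from two of the $l_k$. Hence $\|\phi_\tau\|^2\ge1/N$. The component of $\beta$ along $\phi_\tau$ therefore has squared norm
$$\beta_\tau^2=\|\phi_\tau\|^{-2}\le N.$$
The functions $e^{i\tau\theta}$ are orthogonal on $(0,\pi)$. So (3.4), (3.5) and Bessel's inequality give the first estimate. The same orthogonality gives
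$$\|\langle e^{-i\theta J_0}\psi,\beta\rangle\|_2\le\sqrt{\pi N}\,\|\psi\|,\qquad\psi\in v^\perp.\tag{3.6}$$

For the second estimate, take $\psi=\frac12(I-Q)e$ and $\zeta=z-e^{-i\theta J_0}\psi$. Then $\zeta$ solves the first equation in (3.3), and $\zeta(\pi)=(-1)^n\zeta(0)$ by (3.5). Expand $\zeta$ and $q$ in the orthogonal basis $e^{-il\theta}$, $l\in n+2\mathbb Z$, which has the same boundary condition. The coefficients satisfy $(l-J_0)\hat\zeta_l=\hat q_l\beta$. Hence
$$\langle\hat\zeta_l,\beta\rangle=\Sigma(l)\hat q_l,\qquad\Sigma(l)=\langle(l-J_0)^{-1}\beta,\beta\rangle=\sum_\tau\frac{\beta_\tau^2}{l-\tau}.$$
If $\mathbf e_k$ is the $k$th coordinate vector, then $(l_k-J_0)P\mathbf e_k=\sqrt{w_k}\,\beta$. This gives $\Sigma(l_k)=l_k$. Since every $\tau$ lies in $(-n,n)$, the modulus $|\Sigma(l)|$ decreases as $|l|$ increases beyond $n$. Thus $|\Sigma(l)|\le n$ for all $l\in n+2\mathbb Z$, and
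$$\|\langle\zeta,\beta\rangle\|_2\le n\|q\|_2.$$
Together with (3.3) and (3.6), this proves the second estimate. ∎

**Theorem 3.2.** *Let $e\in\Pi_n\cap\ker D(0)$.*

*(i) For arbitrary increasing angles,*
$$\|Ge\|\le\min\{1,\,2(n+1)\delta\}\,\|e\|.$$

*(ii) If $n\delta\le(1-\varepsilon)\pi$ with $0<\varepsilon<1$, then*
$$\|Ge\|\le(1-\varepsilon^2/21)^{1/2}\|e\|.$$

*(iii) Suppose that the angles are equally spaced and $n\ge1$. If $n\delta\le1$, then $G$ has an eigenvalue of modulus at least $(n+1)\delta/7$ on this space. If $n\delta\ge\pi$, it has the eigenvalue $1$.*

*Proof.* By orthogonality it suffices to treat $e\in V_n\cap\ker D(0)$. This space is zero for $n=0$, so let $n\ge1$.

(i) Clearly $\|G\|\le1$, so assume that $N\delta\le1/2$. Since $q$ vanishes at the left end of every interval, Wirtinger's inequality gives $\|q\|_2\le(2\delta/\pi)\|q'\|_2$. Using (3.2) and $\|(I-Q)e\|\le2\|e\|$, we get
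$$\|Ge\|\le\frac{N\delta}{1-2n\delta/\pi}\,\|e\|\le2N\delta\,\|e\|.$$

(ii) On each interval, subtract from $q$ its linear interpolant. The difference vanishes at both ends. Its derivative is $q'$ minus the mean of $q'$, and so has no larger norm than $q'$. Wirtinger's inequality now gives
$$\|q\|_2\le\frac\delta\pi\|q'\|_2+\sqrt{\delta/3}\,|u|.$$
Insert (3.2), and use $1-n\delta/\pi\ge\varepsilon$ and $N\delta\le2\pi$. This yields
$$\varepsilon\|(I+Q)e\|\le\pi\|(I-Q)e\|+\pi\sqrt{2/3}\,|u|.$$
Since $2e=(I+Q)e+(I-Q)e$, it follows that
$$2\varepsilon\|e\|\le(1+\pi)\|(I-Q)e\|+\pi\sqrt{2/3}\,|u|.$$
By (3.1) and the parallelogram law,
$$\|e\|^2-\|Ge\|^2=\tfrac14\|(I-Q)e\|^2+\tfrac12|u|^2.$$
The Cauchy-Schwarz inequality and $4(1+\pi)^2+\frac43\pi^2<84$ give
$$4\varepsilon^2\|e\|^2\le84\bigl(\|e\|^2-\|Ge\|^2\bigr),$$
which is the claim.

(iii) The projection $P_j$ from $v_{\theta_{j-1}}^\perp$ to $v_{\theta_j}^\perp$ has singular values $1,\dots,1,|L_n(\cos\delta)|$. Thus $|\det Q|=|L_n(\cos\delta)|^m$ on the $n$-dimensional space $v^\perp$.

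Let $n\delta\le1$. We have $\sum_kw_kl_k^2=L_n'(1)=nN/2$, and $0<\cos s\le1-\frac{11}{24}s^2$ for $|s|\le1$. Hence
$$0<L_n(\cos\delta)\le e^{-nN\delta^2/5}.$$
Since $m\delta=\pi$, some eigenvalue $\zeta$ of $Q$ satisfies $|\zeta|\le e^{-\pi N\delta/5}$. As $N\delta\le2$, we obtain
$$\tfrac12|1+\zeta|\ge\tfrac12\bigl(1-e^{-\pi N\delta/5}\bigr)\ge\pi N\delta/20>N\delta/7.$$

If $n\delta\ge\pi$, then $\dim V_n>m$. Some nonzero vector is then orthogonal to all $v_{\theta_j}$, and $G$ fixes it. ∎

For $f=\sum_nf^{(n)}$ with $f^{(n)}\in V_n$, put
$$\|f\|_{(s)}^2=\sum_n(n+1)^{2s}\|f^{(n)}\|^2.$$
This is equivalent to the Sobolev norm of order $s$ of the lifted function on the sphere.

**Corollary 3.3.** *For arbitrary increasing angles, noisy data, $k\ge1$ and $0\le s\le k$, the half-relaxed iterates satisfy*
$$\|f-y_k\|\le(2\delta)^s\|f\|_{(s)}+\sqrt k\,\sigma.$$

*Proof.* For exact data, apply Theorem 3.2(i) in each degree and use $\min\{1,2N\delta\}^k\le(2N\delta)^s$.

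The squared norm of the propagated noise is initially at most $\sigma^2/\pi$. By the proof of Lemma 2.2, a sweep increases it by at most $\sigma^2/\pi$. By convexity, an averaged step increases it by at most half as much. Finally, $(1+k/2)/\pi\le k$. ∎

For example, suppose that $\|f\|_{(s)}<\infty$ and each view has noise of detector norm at most $\epsilon$. With $m\asymp\epsilon^{-2/(2s+1)}$ equally spaced views, the error after $\lceil s\rceil$ sweeps is $O(\epsilon^{2s/(2s+1)})$.

We now compare this with the methods considered in [13], using the same projections.

**Proposition 3.4.** *Let $m\ge3$ angles be equally spaced, and let $n\ge1$. On $\Pi_n$, the spectral radius of the error operator is at least*

- *$1-\pi^2/(2m)$ for the Kaczmarz-Tanabe method with $\lambda=1$;*
- *$1-2\pi^2/m$ for the two-step and symmetric methods, with any $0<\lambda\le2$;*
- *$1-2/(n+1)$ for every simultaneous method with error operator $I-\sum_j\gamma_j(I-P_j)$, $\gamma_j\in\mathbb R$.*

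*Proof.* The space $V_1$ is a plane in which $v_\theta$ rotates through the angle $\theta$. On the line $v^\perp$, a sweep multiplies by $-\cos^m(\pi/m)$. The two-step and symmetric sweeps multiply by $\cos^{2m}(\pi/m)$. The first two bounds follow from $\cos^k s\ge1-ks^2/2$.

For the third, the error operator equals $1-\sum_j\gamma_j$ on $V_0$, so we may assume that $\sum_j\gamma_j<2$. On $V_n$, the self-adjoint operator $\sum_j\gamma_j(I-P_j)$ has trace $\sum_j\gamma_j$. It therefore has an eigenvalue below $2/(n+1)$. ∎

In particular, let $n=\lfloor(1-\varepsilon)m\rfloor$ with $\varepsilon$ fixed. All the methods of Proposition 3.4 need at least of order $m$ iterations per digit in the worst case. By Theorem 3.2(ii), the half-relaxed method needs $O(\varepsilon^{-2})$.

## 4. The related algorithms

Formula (2.10) can be evaluated while the views arrive. It requires two images in memory and does not require the matrix $C$ of Theorem 1.1.

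**Algorithm 1** (one sweep with averaging).

1. Set $F\gets0$ and $\hat f\gets0$.
2. For $j=0,\dots,m$:
   - read the view $g_j$;
   - set $F\gets F+\kappa_{t_j}\bigl(g_j-D(t_j)F\bigr)$;
   - set $\hat f(x)\gets\hat f(x)+\mu_x(I_j)F(x)$.
3. Output $\hat f$.

So far each view has been a continuum of rays. For planar parallel beams, the results of Section 3 also hold exactly for a finite linear system.

Let $s_0,\dots,s_n$ be the zeros of $L_{n+1}$. Represent $f\in\Pi_n$ in an orthonormal basis. Let $A$ be the matrix of its integrals along the lines
$$x\cdot\mathbf n_{\theta_j}=s_l,\qquad 1\le j\le m,\quad 0\le l\le n,$$
with the rows ordered by increasing $j$.

**Theorem 4.1.** *Let $Ax=b$ be this system, with exact data from $f\in\Pi_n$. Suppose that $y_0$ satisfies the equations of the last view. Then (1.1) with $\lambda=1/2$ has error operator $G$, and Theorem 3.2 holds for it in the Euclidean norm.*

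*Proof.* Let $\hat L_k$ be the orthonormal Legendre polynomials on $[-1,1]$. The integral of $f\in\Pi_n$ along the line $x\cdot\mathbf n_\theta=s$ equals
$$\sqrt\pi\sum_{k\le n}\langle f,v_\theta^{(k)}\rangle\hat L_k(s).$$
Hence the row belonging to $(\theta_j,s_l)$ is a multiple of $\sum_{k\le n}\hat L_k(s_l)v_{\theta_j}^{(k)}$. By Gauss quadrature, the $n+1$ vectors $(\hat L_k(s_l))_{k\le n}$ are nonzero and mutually orthogonal. The rows of one view are thus an orthogonal basis of the span of $v_{\theta_j}^{(0)},\dots,v_{\theta_j}^{(n)}$. The product of their Kaczmarz projections is $P_j$. Theorem 1.1 completes the proof. ∎

## 5. Examples

Both examples are computed in closed form; we report no numerical experiments.

### 5.1. An error of degree one

Take $m$ equally spaced planar parallel views, and let $e=\rho^{-1/2}x\cdot\omega_0$. After $j$ views, the error is
$$e_j=\cos^j(\pi/m)\,\rho^{-1/2}x\cdot\omega_{\theta_j}.$$
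It turns with the rays and loses very little of its norm. One iteration multiplies it by the following factors.

| Method | Factor | Limit as $m\to\infty$ |
|---|---|---|
| Kaczmarz-Tanabe, $\lambda=1$ | $-\cos^m(\pi/m)$ | $-1$ |
| Two-step or symmetric, $\lambda=1$ | $\cos^{2m}(\pi/m)$ | $1$ |
| Kaczmarz-Tanabe, $\lambda=1/2$ | $\frac12(1-\cos^m(\pi/m))\sim\pi^2/(4m)$ | $0$ |

### 5.2. Other backprojection profiles

Replace $\rho^{-1/2}$ by $\rho^{\nu-1}$ with $\nu>0$, normalized on each chord. The case $\nu=1$ is classical ART. The decomposition of Section 3 persists in $L^2(B,\rho^{1-\nu}dx)$, with $L_n$ replaced by the Gegenbauer polynomial $C_n^\nu/C_n^\nu(1)$ [2, 9]. Formula (3.4) is unchanged, so $Q\to(-1)^ne^{-i\pi J_0}$ on $v^\perp$.

For $n=2$, the middle weight is $w_1=\nu/(2\nu+1)$, and $J_0$ has the eigenvalues $\pm2\sqrt{w_1}$. The limiting eigenvalues of $Q$ are therefore
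$$\exp\Bigl(\pm2\pi i\sqrt{\nu/(2\nu+1)}\Bigr).$$
They equal $-1$ only for $\nu=1/2$. Within this family, the reflection principle characterizes the arcsine profile. For classical ART, one half-relaxed sweep leaves the fraction $|\cos(\pi/\sqrt3)|\approx0.24$ of this error in the limit of dense views.

## 6. Conclusion

With arcsine backprojection and dense views in acquisition order, a Kaczmarz sweep conserves the Hilbert transform of the error along the current ray. Reversing the ray reverses the error. For parallel beams this makes $\lambda=1/2$ the natural parameter in the standard form (1.1), and a symmetric sweep undoes the reversal. Averaging the iterates of one sweep gives the inversion formulas of Theorem 2.8 for parallel, fan and cone beams.

The sharp rates and the fully discrete result are proved only for planar parallel beams. The cone-beam formula is proved for smooth objects, exact data and untruncated views. Sharp rates for divergent beams, truncated helical data and pixel discretizations remain open.
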